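# STREAMING PCA NEEDS POLYNOMIALLY MORE SAMPLES TO FORGET THEIR ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a principal component is learned from a stream that cannot be stored, and the result is shown to an auditor who has all the data. Can it pass for an estimate computed from the pooled sample? We determine the price of this requirement in the rank-one Gaussian spike with $N$ observations in dimension $d$. Consider algorithms with $s$ bits of memory and a fixed number $p$ of passes whose output is close in total variation to that of *some* permutation-invariant estimator. For every $s$ from nearly linear to quadratic in $d$, their minimax squared-sine risk is, up to logarithmic factors,
$$\min\Big\{1,\ \frac dN+\frac{d^2}{s}\Big(\frac dN\Big)^{p+1}\Big\}.$$
One pass with nearly linear memory therefore needs about $d^{3/2}$ samples to be accurate and about $d^2$ to attain the pooled rate. Without invariance, about $d$ suffice for both. The lower bound is an explicit test that detects the data order in the output of any sufficiently accurate low-memory algorithm. It also applies to every method that continues from an $s$-bit summary of historical data. The upper bound simulates a many-pass noisy power method by rejection sampling from stored Gaussian probes.

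## 1 INTRODUCTION

When a learner cannot keep its observations, must its answer record the order in which they came? Pooled PCA treats the observations symmetrically. A streaming method processes early observations with a poor estimate and late ones with a good estimate. One would like this difference to disappear from the final model, so that updating is a true substitute for refitting.

Anonymous (2026) shows that it disappears to first order. In the Gaussian spike, Oja's rule (Oja, 1982), started from a retained component, tracks pooled PCA below the scale of the statistical error whenever $d+\log N=o(N)$. We ask whether the difference can be made *undetectable*. The algorithm may use arbitrary updates and secret randomness. It may also choose which pooled estimator to imitate, so a bound on its distance from PCA would not settle the question. We show that the requirement costs a polynomial factor in sample size, and we determine that factor for every memory budget and every fixed number of passes.

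Order invariance has been studied before. It is a weak form of history independence (Naor & Teague, 2001), and exact invariance of gradient-flow learners is known to force an exponential family (arXiv:2612.28764). To our knowledge, no previous result gives its statistical price for arbitrary bounded-memory learners. Section 6 discusses these works and the origins of our tools.

**Contributions.** We prove three results.

1. **A sharp tradeoff between memory, passes and risk.** Order invariance adds $(d^2/s)(d/N)^{p+1}$ to the minimax risk, up to logarithmic factors (Theorem 3.1).
2. **A test for the data order.** Below that risk, one test separates every low-memory algorithm from every pooled estimator with vanishing error. In particular, for $d\ll N\le d^{3/2-\epsilon}$, an order-invariant one-pass algorithm with nearly linear memory has vanishing overlap with the spike (Theorem 3.2).
3. **An algorithm that erases the order.** A polynomial-time algorithm attains the tradeoff from a cold start. Above the efficiency threshold it has the risk constant of pooled PCA (Theorem 3.3).

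### 1.1 Paper organization

Section 2 defines the access models and Section 3 states the results. Section 4 outlines the lower bound, and Section 5 describes the algorithm. Sections 6 and 7 cover earlier work and scope. Complete proofs are in Appendices A to C.

## 2 ORDER-INVARIANT STREAMING PCA

### 2.1 Model and loss

Fix a known $\Delta>0$. For an unknown $v\in\mathbb S^{d-1}$, the observations $X=(X_1,\dots,X_N)$ are iid $N(0,I_d+\Delta vv^\top)$. Let $S=N^{-1}\sum_iX_iX_i^\top$, and let $q$ be a leading unit eigenvector of $S$. A procedure $\mathcal A$ with unit output $w$ has risk
$$\operatorname{Risk}(\mathcal A)=\sup_v\mathbb E_vL(w,v),\qquad L(w,v)=\sin^2\angle(w,v).$$
We abbreviate
$$\ell=\log N,\qquad \kappa=\sqrt{d/N},\qquad k=p+1,\qquad \Psi=\frac{d^2}{s}\Big(\frac dN\Big)^{k}. \tag{2.1}$$
Unmarked norms are Euclidean or operator norms. Constants $c,C$ may depend on $\Delta$, $p$ and the fixed parameters $\rho,\delta$ below.

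### 2.2 Three kinds of access to the sample

**Streaming algorithms: keep $s$ bits.** The algorithm reads $X_1,\dots,X_N$ in this order, $p$ times, and holds $s$ bits between reads. Its update and output maps are arbitrary. They may depend on the time, on $N$, and on a random seed that is not charged to memory.

**Block protocols: compress only at boundaries.** Split the stream into $k$ consecutive blocks, each of length at least $\rho N$ for a fixed $\rho>0$. Player $j$ holds block $j$. In each of $p$ rounds, players $1,\dots,k$ in turn write $s$ bits on a common board. They share a seed. The output is any function of the board, the seed, and blocks $2,\dots,k$.

Every streaming algorithm yields a block protocol. For $p=1$, a protocol retains any $s$-bit summary of the history and then uses the new data without restriction. This is the access model of Anonymous (2026), with the summary chosen freely.

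**Pooled estimators: ignore the order.** A pooled estimator $\mathcal B$ is a randomized estimator whose output law $\mathcal B(X)$ is unchanged when the observations are permuted. It has no resource limits. The *order defect* of $\mathcal A$ is
$$\operatorname{Def}(\mathcal A)=\inf_{\mathcal B\text{ pooled}}\ \sup_v\ \mathbb E_v\operatorname{TV}\big(\mathcal A(X),\mathcal B(X)\big), \tag{2.2}$$
where $\mathcal A(X)$ is the conditional law of the output given $X$. It bounds the advantage of an auditor who sees the data and the output, but not the seed or the memory.

## 3 THE PRICE OF ORDER INVARIANCE

Let $\mathcal R_\delta(d,N,s,p)$ be the infimum of the risk over $p$-pass, $s$-bit streaming algorithms with order defect at most $\delta$.

**Theorem 3.1 (Minimax risk under order invariance).** *Fix $\Delta>0$, $p\ge1$ and $\delta\in(0,1)$. For all sufficiently large $N$ and all $d,s$ with $d\ell^{11}\le s\le d^2$,*
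$$c\min\Big\{1,\frac dN+\Psi\Big\}\ \le\ \mathcal R_\delta(d,N,s,p)\ \le\ C\min\Big\{1,\frac dN+\ell^{11k}\Psi\Big\}. \tag{3.1}$$
*The same bounds hold for block protocols.*

The lower bound has no logarithmic loss, and it holds even for $\delta=0.99$.

### 3.1 Statistical consequences

Table 1 gives the sample sizes at which $\Psi$ falls below a constant and below $d/N$.

*Table 1: Necessary and sufficient sample sizes, up to logarithmic factors.*

| Requirement and resources | Small constant risk | Pooled rate $d/N$ |
|---|---|---|
| No invariance; one pass, $s\approx d$ | $d$ | $d$ |
| Invariance; one pass, $s\approx d$ | $d^{3/2}$ | $d^2$ |
| Invariance; one pass, $s$ bits | $d^2/\sqrt s$ | $d^3/s$ |
| Invariance; $p$ passes, $s$ bits | $d(d^2/s)^{1/(p+1)}$ | $d(d^2/s)^{1/p}$ |

For continuation from compressed history with $d\ll N\ll d^2$, one vector and a few scalars suffice to match pooled PCA to first order. To be indistinguishable from any pooled estimator at that risk, the summary needs about $d^3/N$ bits.

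### 3.2 Detecting and erasing the order

**Theorem 3.2 (The order is detectable).** *Consider a sequence of block protocols $\mathcal A$ with $N\to\infty$ and $d\ell\le s\le d^2$.*

*(a) If $\operatorname{Risk}(\mathcal A)=o(\min\{1,\Psi\})$, then $\operatorname{Def}(\mathcal A)\to1$. Moreover, for uniformly distributed $v$, a randomized test of $(X,w)$ separates $\mathcal A$ from every pooled estimator with both error probabilities tending to zero. The test depends on $\mathcal A$ only through its block boundaries, its memory budget and a bound on its risk.*

*(b) If $d/N\to0$ and $\Psi\to\infty$, then*
$$\operatorname{Risk}(\mathcal A)+\operatorname{Def}(\mathcal A)\ge1-o(1).$$

**Theorem 3.3 (The order can be erased).** *Suppose $N$ is sufficiently large, $s\le d^2$, and*
$$\ell^{11}\max\{d/s,\ d/N,\ \Psi\}\le1. \tag{3.2}$$
*There is a polynomial-time $p$-pass, $s$-bit algorithm with*
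$$\operatorname{Def}(\mathcal A)\le C\frac dN,\qquad \sup_v\mathbb E_vL(w,q)\le C\ell^{10}\Psi+\frac{d}{N\ell}. \tag{3.3}$$
*If also $\ell^{11}\Psi\le d/N$, its risk is $1+o(1)$ times that of pooled PCA.*

## 4 WHY THE ORDER LEAVES A TRACE

Write $X_i=a_iv+y_i$ with $y_i\perp v$. For a subset $J_j$ of block $j$, define on $v^\perp$
$$E_j=\sum_{i\in J_j}(y_iy_i^\top-I),\qquad b_j=\sum_{i\in J_j}a_iy_i,\qquad Z=E_1E_2\cdots E_{k-1}b_k. \tag{4.1}$$
For one pass, $Z=E_1b_2$ is the noise in the *old* covariance applied to the score of the *new* data. A stream can readily compute $E_2b_1$. To compute $E_1b_2$, it must keep $E_1$ until $b_2$ arrives. Each further pass moves the product back through one more block, so $p$ passes fall one short.

Let $\varepsilon=\sqrt{L(w,v)}$. Proposition A.2 shows that every block protocol satisfies
$$d^{-k}|\langle w,Z\rangle|=\varepsilon\,O_P(\Psi^{-1/2}). \tag{4.2}$$

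Pooled PCA, in contrast, contains $Z$ in its perturbation series, and $\langle q,Z\rangle$ has order $d^k$. The main difficulty is to show that no other pooled estimator can cancel this term. Such an estimator knows neither the partition into blocks nor the exact spike. Averaging over the partition replaces $Z$ by a polynomial in the total noise, applied to the total score. Posterior uncertainty about $v$ then makes this vector nearly orthogonal to any correction the estimator can add to $q$. Proposition A.3 concludes that every pooled estimator satisfies
$$d^{-k}|\langle w,Z\rangle|\ge c_0|\langle w,v\rangle|-o_P(1)-\varepsilon\,O_P(\Psi^{-1/2}) \tag{4.3}$$
for a constant $c_0>0$.

The two statements conflict when $\varepsilon^2\ll\min\{1,\Psi\}$. The auditor does not need to know $v$, because a posterior draw has the same joint law with $(X,w)$.

## 5 ERASING THE TRACE WITH GAUSSIAN NOISE

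### 5.1 Linear memory and Oja's remainder

With comparable old and new sample sizes and $\ell\le d=o(N)$, Corollary 3.3 of Anonymous (2026) gives $\mathbb EL(w_{\rm Oja},q)\le Cd^2/N^2$. Give $w_{\rm Oja}$ a random sign, add Gaussian noise of standard deviation $d/(\delta N)$ per coordinate, and normalize. Comparison with the same operation on $q$ gives defect $O(\delta)$ and risk $O(d/N+d^3/(\delta^2N^2))$.

By Theorem 3.1, no one-pass algorithm with nearly linear memory improves on this rate by more than logarithms. Our proofs do not use this observation.

### 5.2 More memory and more passes

Adding noise makes no use of extra memory. The general algorithm instead imitates the noisy power method
$$y_j=Ay_{j-1}+\tau\xi_j,\qquad A=(S-I)/\Delta,\qquad \xi_j\sim N(0,I), \tag{5.1}$$
which would ordinarily take $O(\ell)$ passes.

During its $p$ passes, the algorithm computes an approximate eigenpair $(\mu,u)$ of $A$. It also stores $g,Ag,\dots,A^pg$ for about $s/d$ independent Gaussian probes $g$. Afterwards it picks a random scalar $\zeta$, sets $z_j=0$ for $j\le0$, and draws
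$$z_j\sim N(h_j,\tau^2I),\qquad h_j=\zeta\mu^{j-1}(A-\mu I)u+A^kz_{j-k}. \tag{5.2}$$
The vector $h_j$ is unknown. Its inner product with a probe is nevertheless available:
$$\langle g,h_j\rangle=\zeta\mu^{j-1}\langle Ag-\mu g,u\rangle+\langle Ag,A^pz_{j-k}\rangle. \tag{5.3}$$
This suffices for rejection sampling, which returns $z_j$ as a linear combination of probes. Hence $Az_j,\dots,A^pz_j$ are known too, and so is
$$y_j=\zeta\mu^ju+\sum_{i=0}^pA^iz_{j-i}. \tag{5.4}$$
Subtraction gives $y_j-Ay_{j-1}=z_j-h_j$, which is (5.1). With $r$ probes per step, the variance $\tau^2$ can be as small as about $\|h_j\|^2/r$. This produces the factor $1/s$ in $\Psi$.

## 6 RELATED WORK

**Streaming and pooled PCA.** Anonymous (2026) poses the same-realization comparison that motivates this paper, and proves it to first order. Streaming PCA already attains near-optimal rates with nearly linear memory (Mitliagkas et al., 2013; Jain et al., 2016). Dey (2026) locates the threshold for Oja's algorithm at order $d\log d$ samples. Thus accuracy alone cannot give a polynomial memory–sample tradeoff in our model.

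**Order invariance.** History-independent data structures hide the sequence of updates from an observer of the whole state (Naor & Teague, 2001). We constrain only the output. The preprint arXiv:2612.28764 treats exact invariance for gradient flows whose state is a parameter and a count, and leaves approximate invariance open. Theorem 3.1 gives a quantitative answer in total variation, for one curved family and arbitrary states. Kuditipudi et al. (2025) detect training order empirically in language models.

**Memory and replicability.** Memory lower bounds are known for adversarial streaming PCA (Price & Xun, 2024), sparse planted structures (Garg et al., 2026), non-Gaussian component analysis (Pensia et al., 2026), and preserving old regression tasks (Xu, 2026). They concern accuracy or detection of a signal. Feldman et al. (2026) prove that replicable PCA needs order $d^2$ samples regardless of memory. At nearly linear memory, one-pass order invariance therefore lies strictly between ordinary learning and replicability.

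**Proof techniques.** Forcing an accurate output to correlate with its data is the idea of fingerprinting (Bun et al., 2014; Dwork et al., 2015). Our statistic is a higher-order version that depends on arrival times. Revealing one vector per round follows the pointer-chasing argument of Nisan & Wigderson (1993). Lemma B.2 is a Gaussian rejection kernel in the spirit of Brennan et al. (2018) and Feldman & Talwar (2021). Iteration (5.1) is the noisy power method of Hardt & Price (2014), and our pilot builds on the block power method of Mitliagkas et al. (2013).

## 7 LIMITATIONS AND EXTENSIONS

The lower bound applies to any family of distributions that contains the Gaussian spikes of one fixed strength. The matching algorithm uses isotropic Gaussian noise, a known strength and a known horizon. General spectra may cost more. The number of passes is fixed, and the logarithmic factors are not optimized.

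The auditor holds the data. Since the stream is iid, the output alone cannot reveal its order. Our algorithm is invariant in law with a hidden seed, and it does not return identical outputs when the same seed is run on two orders. The lower bound covers that stronger requirement, but may not be tight for it.

## 8 CONCLUSION

A low-memory update can match a refit to first order and still be reliably distinguishable from every pooled estimator. Accurate pooled estimators contain an interaction in which early observations act on later ones, and a stream can retain only part of it. Hiding the missing part costs $(d^2/s)(d/N)^{p+1}$ in risk, up to logarithmic factors.

**Reproducibility statement.** All results are theoretical. The external facts used in the proofs are listed at the start of Appendix A.

## A PROOF OF THE LOWER BOUND

We use Gaussian concentration and the Gaussian Poincaré, Efron–Stein and Bernstein inequalities (Boucheron et al., 2013), together with four further facts.

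- **(F1)** If $Y$ is an $n\times m$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$ all eigenvalues of $(Y^\top Y)^{1/2}$ lie within $\sqrt m+t$ of $\sqrt n$ (Vershynin, 2018).
- **(F2)** If $m\to\infty$ and $m/n\to0$, the spectral distribution of $(Y^\top Y-nI)/\sqrt{nm}$ converges in probability to the semicircle law (Bai & Yin, 1988).
- **(F3)** The Wick product $:\!g_1\cdots g_m\!:$ of centered jointly Gaussian variables is the sum over partial pairings in which each pair is replaced by minus its covariance. It factors over independent groups and is orthogonal to polynomials of lower degree. The covariance of two Wick products of degree $m$ is the sum, over bijections between their factors, of the products of covariances (Janson, 1997, Chapter 3).
- **(F4)** For large $d$, every estimator has risk at least $c\min\{1,d/N\}$ (Cai et al., 2013, without sparsity).

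### A.1 The test statistic

Let $v$ be uniform on the sphere. Through Section A.3, assume $N\to\infty$, $d\ell\le s\le d^2$, and
$$\kappa\to0,\qquad \kappa\Psi^{-1/2}\to0. \tag{A.1}$$
Then $d\ge\ell\to\infty$. With $D=\sqrt{Nd}$,
$$D^k\sqrt{\ell/d}\ \le\ D^k\sqrt s/d\ =\ d^k\Psi^{-1/2}. \tag{A.2}$$

Put $\pi=\rho/2$. Independently of everything else, draw $N$ iid labels in $\{0,\dots,k\}$, each nonzero value having probability $\pi$. Let $n_j$ count the label $j$. Take $J_j$ to be the first $n_j$ indices of block $j$, and define $Z$ by (4.1). The event that some $n_j$ exceeds its block length has probability $o(1)$, and we discard it.

Identify $v^\perp$ with $\mathbb R^{d-1}$. Let $Y$ have rows $y_1,\dots,y_N$, and put
$$E=Y^\top Y-NI,\qquad b=Y^\top a.$$
Given $v$, the matrix $Y$ is standard Gaussian and independent of $a\sim N(0,(1+\Delta)I_N)$. By (F1), in every fixed $L^m$ norm and uniformly in the sets $J_j$,
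$$\|Y\|,\|a\|=O(\sqrt N),\qquad \|E\|,\|E_j\|,\|b\|,\|b_j\|=O(D). \tag{A.3}$$

### A.2 Protocols miss the backward product

For an $n\times(d-1)$ matrix $G$ with $n\le N$, let $\widetilde G$ be its Frobenius projection onto the convex set $\{\|G\|\le3\sqrt N\}$. Put $\widetilde E(G)=\widetilde G^\top\widetilde G-nI$. Set $R=\lceil s/d\rceil$.

Call a law $\nu$ of pairs $(\Pi,x)$ *admissible* if $\Pi$ is an orthogonal projector of rank at most $R$ and $\mathbb E_\nu xx^\top\preceq I$. Define the seminorm
$$\Phi_\nu(M)=\big(\mathbb E_\nu\|\Pi Mx\|^2\big)^{1/2}.$$

**Lemma A.1 (One compression step).** *If $G$ is standard Gaussian, then for any fixed family of at most $2^{ps}$ admissible laws,*
$$\mathbb E\max_\nu\Phi_\nu(\widetilde E(G))^2\le CNs.$$

*Proof.* For a fixed unit vector $e$ and fixed $x$, we have $\mathbb E\langle e,(G^\top G-nI)x\rangle^2\le2N\|x\|^2$. Hence $\mathbb E\Phi_\nu(G^\top G-nI)^2\le2NRd\le4Ns$. Since $\widetilde G=G$ with probability at least $3/4$, the variable $\Phi_\nu(\widetilde E(G))$ has a median at most $4\sqrt{Ns}$.

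Admissibility gives $\Phi_\nu(M)\le\|M\|_F$, and projection onto a convex set is a contraction. So this variable is a $6\sqrt N$-Lipschitz function of $G$. Gaussian concentration and a union bound finish the proof. □

**Proposition A.2.** *Every block protocol satisfies (4.2).*

*Proof.* Condition on $v$, the seed and the $n_j$. The blocks are then independent. Replace each $E_j$ by its truncated version $\widetilde E_j$, which changes $Z$ with probability $o(1)$.

*An augmented protocol.* For $j=k,k-1,\dots,2$, player $j$ appends a vector $x_j$ to its message in round $k+1-j$. The original messages and output are unchanged. Let $\mathcal T_j$ be the augmented board just before that message. Start with $x_k=b_k/\sqrt{(1+\Delta)N}$. For $2\le j<k$, the board $\mathcal T_j$ already contains $x_{j+1}$, and we put
$$u_j=\widetilde E_jx_{j+1},\qquad K_j=\mathbb E[u_ju_j^\top\mid\mathcal T_j].$$
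Let $\Pi_j$ project onto the leading $\min\{R,d-1\}$ eigenvectors of $K_j$, and set
$$\gamma_j^2=\operatorname{tr}(\Pi_jK_j)/R,\qquad x_j=(I-\Pi_j)u_j/\gamma_j,$$
with $x_j=0$ if $\gamma_j=0$. The remaining eigenvalues of $K_j$ are at most $\gamma_j^2$, and $\mathcal T_k$ is independent of block $k$. Therefore
$$\mathbb E[x_jx_j^\top\mid\mathcal T_j]\preceq I\qquad(2\le j\le k). \tag{A.4}$$
Finally, let $u_1=\widetilde E_1x_2$, and let $\Pi_1$ project onto the span of $(I-vv^\top)w$.

*The predictable parts are small.* We claim that
$$\mathbb E\|\Pi_ju_j\|^2\le CNs\qquad(1\le j<k). \tag{A.5}$$
Every entry on the board is a function of one block and the earlier entries. By induction over entries, the blocks remain conditionally independent given the board.

The board $\mathcal T_{j+1}$ ends with a message of player $j$. For $j\ge2$, that player is then silent until $\mathcal T_j$ is complete. For $j=1$, it never speaks again. In both cases $(\Pi_j,x_{j+1})$ is a function of $\mathcal T_{j+1}$ and the blocks other than $j$. Let $\nu(\mathcal T_{j+1})$ be its conditional law given $\mathcal T_{j+1}$. By (A.4) we may take a version that is admissible at every value of the board. Conditional independence gives
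$$\mathbb E\big[\|\Pi_ju_j\|^2\mid\mathcal T_{j+1},\text{block }j\big]=\Phi_{\nu(\mathcal T_{j+1})}(\widetilde E_j)^2.$$
On $\mathcal T_{j+1}$, player $j$ has written at most $ps$ bits and no vector. Once the other blocks are fixed, $\mathcal T_{j+1}$ therefore has at most $2^{ps}$ possible values. Lemma A.1, applied conditionally on those blocks, proves (A.5).

*Unrolling the product.* By (A.5), $\mathbb E\gamma_j^2\le CNs/R\le CD^2$. For $2\le j<k$,
$$\widetilde E_{j-1}u_j=\widetilde E_{j-1}\Pi_ju_j+\gamma_ju_{j-1}.$$
Apply this repeatedly to $Z=\sqrt{(1+\Delta)N}\,\widetilde E_1\cdots\widetilde E_{k-2}u_{k-1}$. All vectors lie in $v^\perp$, and $|\langle w,u_1\rangle|=\varepsilon\|\Pi_1u_1\|$. Each of the resulting $k-1$ terms thus contributes
$$\varepsilon\,O_P\big(\sqrt N\,D^{k-2}\sqrt{Ns}\big)=\varepsilon\,O_P(D^k\sqrt s/d)$$
to $\langle w,Z\rangle$. Now use (A.2). □

### A.3 Pooled estimators contain the backward product

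**Proposition A.3.** *Every sequence of pooled estimators satisfies (4.3) with $c_0=(1+\Delta)(\pi/\Delta)^k$.*

*Proof.* The joint law of $(v,X,w)$ is invariant under permuting the observations. We may therefore redefine $J_j$ as the set of indices with label $j$. The labels are independent of $(v,X,w)$, and $w$ is independent of $v$ given $X$.

Let $W=N(S-I)$ have eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$, and orient $q$ toward $v$. Since $\|W-N\Delta vv^\top\|=O_P(D)$,
$$\Lambda_1=N\Delta(1+O_P(\kappa)),\qquad \max_{j\ge2}|\Lambda_j|=O_P(D),\qquad \|q-v\|=O_P(\kappa). \tag{A.6}$$
Write $w=\langle w,q\rangle q+x$. Then $x\perp q$ is a function of $(X,w)$, and $\|x\|\le\varepsilon+O_P(\kappa)$. Steps 1 to 3 prove
$$\langle x,Z\rangle=\|x\|\,O_P\big(D^k\sqrt{\ell/d}\big), \tag{A.7}$$
and Step 4 proves
$$\langle q,Z\rangle\ge(c_0-o_P(1))\,d^k. \tag{A.8}$$
With (A.1) and (A.2), these imply (4.3).

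*Step 1: average over the labels.* Let $\bar Z=\mathbb E[Z\mid v,X]$, and let $Z^{(i)}$ be $Z$ with label $i$ set to zero. Put
$$x^{(j)}=E_{j-1}\cdots E_1(I-vv^\top)x,\qquad Z_{j+1}=E_{j+1}\cdots E_{k-1}b_k.$$
For $i\in J_j$ with $j<k$,
$$\langle x,Z-Z^{(i)}\rangle=\langle x^{(j)},y_i\rangle\langle y_i,Z_{j+1}\rangle-\langle x^{(j)},Z_{j+1}\rangle.$$
The sum of squares over $J_j$ is at most
$$2\|x^{(j)}\|^2\Big(\|Y\|^2\max_{i\in J_j}\langle y_i,Z_{j+1}\rangle^2+N\|Z_{j+1}\|^2\Big).$$
Over $J_k$ it is at most $\|x^{(k)}\|^2\|Y\|^2\max_ia_i^2$. Given $v$ and the labels, the $y_i$ with $i\in J_j$ are independent of $Z_{j+1}$, so each maximum costs a factor $O(\ell)$ in moments.

Bound $\|x^{(j)}\|$ by $\|x\|\prod_{m<j}\|E_m\|$. By (A.3) and Hölder's inequality, the total is at most $\|x\|^2\Xi$, where $\Xi$ does not involve $x$ and $\mathbb E\Xi\le CN\ell D^{2k-2}$. The Efron–Stein inequality, conditionally on $(v,X,w)$, gives
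$$\langle x,Z-\bar Z\rangle=\|x\|\,O_P\big(D^k\sqrt{\ell/d}\big).$$

*Step 2: identify the average.* For $\mathbf i\in[N]^k$, define a vector by
$$(V_{\mathbf i})_{\alpha_1}=\sum_{\alpha_2,\dots,\alpha_k}:\!\Big(\prod_{m=1}^{k-1}Y_{i_m\alpha_m}Y_{i_m\alpha_{m+1}}\Big)Y_{i_k\alpha_k}a_{i_k}\!:.$$
By (F3), $Z$ is the sum of $V_{\mathbf i}$ over $J_1\times\cdots\times J_k$. Hence $\bar Z$ is $\pi^k$ times the sum over tuples with distinct entries. Let $Z^*$ be the sum over all tuples. The covariance formula in (F3) gives, for any set $\mathcal I$ of tuples,
$$\mathbb E\Big\|\sum_{\mathbf i\in\mathcal I}V_{\mathbf i}\Big\|^2\le(1+\Delta)(2k)!\,|\mathcal I|\,d^k.$$
At most $k^2N^{k-1}$ tuples have a repeated entry. Thus
$$\|\bar Z-\pi^kZ^*\|=O_P(D^k/\sqrt N),\qquad \mathbb E\|Z^*\|^2\le CD^{2k}. \tag{A.9}$$

Now expand the Wick products in $Z^*$. The single factor $a$ cannot be paired. Pairing two factors $Y$ deletes them and identifies their row indices and their column indices. What remains is one alternating path from the output index to $a$, together with closed loops. Each loop equals $N$, $d-1$, or the trace of a power of $Y^\top Y$. Consequently
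$$Z^*=f(E)b,\qquad f(t)=\sum_{j<k}f_jt^j,$$
with coefficients that depend only on $Y$.

Integrating over $a$ gives $\mathbb E[\|Z^*\|^2\mid Y]=(1+\Delta)\operatorname{tr}(f(E)^2Y^\top Y)$. With probability tending to one, $Y^\top Y\succeq NI/2$. So (A.9) yields $d^{-1}\operatorname{tr}f(E)^2=O_P(D^{2k-2})$. By (F2), with probability tending to one the Gram matrix of $1,t,\dots,t^{k-1}$ under the spectral distribution of $E/D$ is at least $cI$. Therefore
$$f_j=O_P(D^{k-1-j}). \tag{A.10}$$

*Step 3: use the posterior uncertainty.* Given $(X,w)$, the density of $v$ on the sphere is proportional to $\exp(\theta v^\top Wv/2)$, where $\theta=\Delta/(1+\Delta)$. Let $v_j$ be its coordinates in the eigenbasis of $W$. Integration by parts along the rotation field $v_1\partial_j-v_j\partial_1$, applied to the function $v_1v_j$, gives
$$\theta(\Lambda_1-\Lambda_j)\,\mathbb E[v_1^2v_j^2\mid X]=\mathbb E[v_1^2-v_j^2\mid X]\le1.$$
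Mixed moments $\mathbb E[v_1^2v_iv_j\mid X]$ with distinct $i,j\ge2$ vanish by sign symmetry. By (A.6), every function $x'\perp q$ of $(X,w)$ therefore satisfies
$$\langle x',v\rangle=\|x'\|\,O_P(N^{-1/2}).$$
The vector $Wx'$ is again such a function, and it has norm $\|x'\|\,O_P(D)$. We also have the identities
$$b=Wv-(v^\top Wv)v,\qquad E^{j+1}b=WE^jb-(b^\top E^jb)v.$$
Since $v^\top Wv=O_P(N)$, induction on $j$ gives, for every such $x'$,
$$\langle x',E^jb\rangle=\|x'\|\,O_P(D^{j+1}/\sqrt d).$$
With (A.10), this shows $\langle x,Z^*\rangle=\|x\|\,O_P(D^k/\sqrt d)$. Step 1 and (A.9) now prove (A.7).

*Step 4: compute the correlation of pooled PCA.* Projecting $Wq=\Lambda_1q$ onto $v^\perp$ gives $q=\langle q,v\rangle\{v+(\Lambda_1I-E)^{-1}b\}$. With probability tending to one, therefore,
$$\langle q,Z\rangle=\langle q,v\rangle\sum_{j\ge0}\Lambda_1^{-j-1}F_j,\qquad F_j=\langle E^jb,Z\rangle.$$
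By (A.3), the terms with $j\ge k$ total $O_P(\kappa^{k+1}D^k)=o_P(d^k)$.

For $j<k$, condition on the labels. Differentiating one factor of $F_j$ in $(Y,a)$ replaces a factor of size $D$ by one bounded by $2\|Y\|+\|a\|$. The Poincaré inequality thus bounds the standard deviation of $F_j$ by $CD^{j+k+1}/\sqrt d$. After division by $\Lambda_1^{j+1}$, these fluctuations are $O_P(\kappa D^k/\sqrt d)$. This is $o_P(d^k)$ by (A.1) and (A.2).

It remains to find the conditional means. For $j<k-1$, the polynomial $E^jb$ has degree below $2k$, so $F_j$ has mean zero. The mean of $F_{k-1}$ equals that of $\langle Z^*,Z\rangle$, because $E^{k-1}b-Z^*$ has degree below $2k$. Every bijection in (F3) contributes a nonnegative amount to this mean. The identity bijection alone contributes
$$(1+\Delta)(d-1)^k\prod_jn_j=(1+o_P(1))(1+\Delta)(\pi Nd)^k.$$
Dividing by $\Lambda_1^k$ proves (A.8). □

### A.4 Proof of Theorem 3.2

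The tests below use $v$. To obtain tests of $(X,w)$, replace $v$ by a fresh draw from its posterior given $X$. This preserves the joint law under both the protocol and the pooled estimator. Any gap in acceptance probability is therefore a lower bound on $\sup_v\mathbb E_v\operatorname{TV}(\mathcal A(X),\mathcal B(X))$.

(a) The hypothesis and (F4) imply (A.1). Choose $\varepsilon_N$ with $\operatorname{Risk}(\mathcal A)\ll\varepsilon_N^2\ll\min\{1,\Psi\}$. Accept when
$$L(w,v)\le\varepsilon_N^2\quad\text{and}\quad|\langle w,Z\rangle|\le c_0d^k/2.$$
By Markov's inequality and Proposition A.2, the protocol is accepted with probability tending to one. By Proposition A.3, every sequence of pooled estimators is accepted with probability tending to zero.

(b) Condition (A.1) holds by assumption. Fix $\eta>0$ and accept when $|\langle w,v\rangle|\ge\eta$ and $|\langle w,Z\rangle|\le c_0\eta d^k/2$. Since $\Psi\to\infty$, pooled estimators are accepted with probability $o(1)$. The protocol is accepted with probability
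$$\mathbb P(|\langle w,v\rangle|\ge\eta)-o(1)\ge1-\operatorname{Risk}(\mathcal A)-\eta^2-o(1).$$
Let $\eta\downarrow0$. □

## B PROOF OF THE UPPER BOUND

Assume the hypotheses of Theorem 3.3, which imply $d\ge\ell^{11}$. We work in exact arithmetic until Section B.4.

For a set $\mathcal I$ of $n\ge d$ observations with sample covariance $S_{\mathcal I}$, write
$$A_{\mathcal I}=(S_{\mathcal I}-I)/\Delta=vv^\top+H_{\mathcal I}.$$
We omit the subscript for the full sample. Let $x$ be independent of those observations. By (F1) and Bernstein's inequality, with probability at least $1-N^{-10}$,
$$\|H_{\mathcal I}\|\le C\sqrt{d/n},\qquad |v^\top H_{\mathcal I}x|\le C\|x\|\sqrt{\ell/n}. \tag{B.1}$$
We use (B.1) only $O(\ell^2)$ times and work on the event that every use succeeds. On it, the top eigenvalue $\lambda$ of $A$ is $1+O(\kappa)$, the other eigenvalues are $O(\kappa)$, and $L(q,v)\le C\kappa^2$.

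### B.1 A pilot with a small residual

**Lemma B.1.** *With $p$ passes and $O(d\ell)$ stored numbers, one can compute a unit vector $u$ and a scalar $\mu$ such that, with probability $1-O(N^{-9})$,*
$$L(u,q)\le C\kappa^2,\qquad|\mu-1|\le C\kappa,\qquad\|Au-\mu u\|\le C\varrho,\qquad \varrho:=\ell^2\kappa^k+\sqrt{\ell/N}.$$

*Proof. Burn-in.* Take a large constant $C_0$. Start from a Gaussian $d\times\lceil C_0\ell\rceil$ matrix $Q$, scaled so that $\|Q\|_F=1$. Chi-square tails give $\|Q^\top v\|\ge1/(2\sqrt d)$ with probability at least $1-N^{-10}$. On each of $\lceil2\ell\rceil$ successive batches of $n_0=\lceil C_0d\ell\rceil$ observations, replace $Q$ by $A_{\mathcal I}Q/\|A_{\mathcal I}Q\|_F$.

Put $t=\|(I-vv^\top)Q\|_F/\|Q^\top v\|$ and $\eta=C\sqrt{d/n_0}\le1/4$. While $\|Q^\top v\|\ge1/(2\sqrt d)$, (B.1) gives
$$\|(A_{\mathcal I}Q)^\top v\|\ge\|Q^\top v\|/2,\qquad \|(I-vv^\top)A_{\mathcal I}Q\|_F\le\eta.$$
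So the new value of $t$ is at most $2\eta\sqrt{1+t^2}\le2\eta+t/2$. This preserves the lower bound on $\|Q^\top v\|$ and ends with $t\le5\eta$. The leading left singular vector $e_1$ of $Q$ then satisfies $\|e_1-v\|\le C\sqrt{d/n_0}$, after changing the sign of $v$ if needed.

*The rest of the first pass.* Split the remaining observations into $O(\ell)$ batches $\mathcal I_j$ of lengths $n_0,2n_0,4n_0,\dots$, the last absorbing the remainder. Compute
$$e_{j+1}=\frac{A_{\mathcal I_j}e_j}{\|A_{\mathcal I_j}e_j\|},\qquad \tilde u=\frac1N\sum_j|\mathcal I_j|\,A_{\mathcal I_j}e_j.$$
Whenever $\langle e_j,v\rangle\ge1/2$, we have $\|e_{j+1}-v\|\le C\|H_{\mathcal I_j}\|$. Hence $\|e_j-v\|\le C\sqrt{d/|\mathcal I_j|}$ for all $j$, and
$$\|A_{\mathcal I_j}(v-e_j)\|\le\tfrac12\|v-e_j\|^2+\|H_{\mathcal I_j}\|\,\|v-e_j\|\le Cd/|\mathcal I_j|.$$
The $O(d\ell^2)$ burn-in observations contribute $O(\ell^2\kappa^2)$ to $Av$. Therefore $\|\tilde u-Av\|\le C\ell^2\kappa^2$. Moreover,
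$$(A-I)Av=(v^\top Hv)v+H^2v$$
has norm $O(\sqrt{\ell/N}+\kappa^2)$. Since $\ell^2\kappa\le1$, the pair $u_1=\tilde u/\|\tilde u\|$, $\mu_1=1$ proves the lemma for $p=1$.

*Further passes.* In pass $j+1$, compute $u_{j+1}=Au_j/\|Au_j\|$ and $\mu_{j+1}=u_j^\top Au_j$. Let $\theta_j=\sin\angle(u_j,q)$. The spectral bounds on $A$ give
$$\theta_1\le\min\{C\kappa,\,2\|(A-I)u_1\|\},\qquad\theta_{j+1}\le C\kappa\theta_j,\qquad|\mu_{j+1}-\lambda|\le C\theta_j^2\le C\kappa\theta_j.$$
Thus $\|Au_{j+1}-\mu_{j+1}u_{j+1}\|\le C\kappa\theta_j$. Take $(\mu,u)=(\mu_p,u_p)$. □

### B.2 Sampling around an unknown mean

**Lemma B.2.** *Let $\|h\|\le B$ and $40\ell\le r\le N$, and put $t=1/(10B\sqrt\ell)$. Draw $12r$ independent standard Gaussian probes. Accept each probe $g$ with probability $\min\{1,e^{t\langle g,h\rangle-1}\}$. Let $z$ be $(tr)^{-1}$ times the sum of the first $r$ accepted probes, or zero if there are fewer. Then*
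$$\operatorname{TV}\big(z,N(h,\tau^2I)\big)\le2N^{-10},\qquad\tau=10B\sqrt{\ell/r}.$$

*Proof.* The acceptance probability is at least $1/(2e)>1/6$. So fewer than $r$ probes are accepted with probability at most $e^{-r/4}\le N^{-10}$.

Accepted probes are iid. Their density relative to $N(th,I)$ is proportional to $\min\{1,e^{1-t\langle g,h\rangle}\}$. This weight equals one unless $t\langle g,h\rangle>1$. Since $t\|h\|\le1/(10\sqrt\ell)$, that event has $N(th,I)$-probability at most $N^{-40}$. Each accepted probe is therefore within $N^{-40}$ of $N(th,I)$ in total variation. Sum and rescale. □

### B.3 The simulated chain and its pooled counterpart

Set
$$T=\lceil10\ell\rceil,\qquad r=\lfloor s/(d\ell^3)\rfloor,\qquad B=C_1\ell\varrho,\qquad\tau=10B\sqrt{\ell/r},$$
where $C_1$ is a large constant. The algorithm has three steps.

1. Compute the pilot. In parallel, draw $T$ independent groups of $12r$ probes, and compute $A^ig$ in pass $i$ for every probe $g$.
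2. Draw $\zeta$ uniformly from $[-2,-1]\cup[1,2]$. For $j=1,\dots,T$, generate $z_j$ from group $j$ by Lemma B.2, using (5.3).
3. Form $y_T$ by (5.4). Output the direction of $y=y_T+N^{-2}\xi_0$, where $\xi_0$ is a fresh standard Gaussian vector.

Condition on data and a pilot that satisfy (B.1) and Lemma B.1.

*Validity of the simulation.* Consider the ideal chain $z_j=h_j+\tau\xi_j$. Unrolling (5.2),
$$h_j=\zeta\sum_{0\le i<j/k}\mu^{j-1-ki}A^{ki}(A-\mu I)u+\tau\sum_{1\le i<j/k}A^{ki}\xi_{j-ki}.$$
Because $T\kappa\to0$, all powers of $\lambda$ and $\mu$ up to order $T$ lie in $[1/2,2]$. Also $\|A^{ki}\|_F\le C(1+\kappa^k\sqrt d)$ in the second sum. A Gaussian tail bound gives, with probability $1-O(N^{-9})$,
$$\max_{j\le T}\|h_j\|\le C\ell\varrho+C\tau\ell(1+\kappa^k\sqrt d).$$
The first term is at most $B/2$ for large $C_1$. The square of the second is at most
$$CB^2\ell^3(1+\kappa^{2k}d)/r\le CB^2\ell^6(d/s+\Psi)=o(B^2).$$
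So $\max_j\|h_j\|\le B$ with that probability. Group $j$ is independent of $h_j$. By Lemma B.2 and a step-by-step coupling, the actual and ideal chains agree with probability $1-O(N^{-9})$.

*Order defect.* In the ideal chain, (5.1) holds with $y_0=\zeta u$. Hence
$$y=\zeta A^Tu+G,\qquad G\sim N\Big(0,\ \tau^2\sum_{i=0}^{T-1}A^{2i}+N^{-4}I\Big),$$
with $G$ independent of $\zeta$. Let $\mathcal B$ output the direction of $\zeta\lambda^Tq+G$. Its law depends on the data only through $S$, so it is a pooled estimator.

We have $\|A^Tu-\lambda^T\langle u,q\rangle q\|\le(C\kappa)^T\le N^{-10}$. The covariance of $G$ is at least $N^{-4}I$, so removing this difference costs $O(N^{-8})$ in total variation. Next, the laws of $\zeta\langle u,q\rangle$ and $\zeta$ differ by $O(1-|\langle u,q\rangle|)=O(\kappa^2)$. Averaging over the data and the pilot proves the first bound in (3.3).

*Accuracy.* Our choices give
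$$\tau^2d\le C\ell^6\frac{d^2}{s}\varrho^2\le C\ell^{10}\Psi+C\ell^7\frac ds\cdot\frac dN=o(1).$$
In the ideal chain, $\langle G,q\rangle$ has variance $O(\ell/d)$. Thus $|\langle y,q\rangle|\ge1/4$ with probability $1-O(N^{-9})$. The part of $y$ orthogonal to $q$ has mean square at most $2\tau^2d+O(N^{-3})$. The coupling and (3.2) give the second bound in (3.3).

If $\ell^{11}\Psi\le d/N$, that bound is $o(d/N)$. The risk of $q$ has order $d/N$ by (B.1) and (F4). Since $\sqrt L$ is a metric on lines, Minkowski's inequality proves the last claim of Theorem 3.3.

### B.4 Memory and rounding

The algorithm stores $O(rd\ell)$ numbers. Except with probability $O(N^{-9})$, all are bounded by a fixed power of $N$. Round each stored number to a multiple of $N^{-C_2}$ after every update. This takes $O(rd\ell^2)=O(s/\ell)$ bits, which is at most $s$ for large $N$.

For large $C_2$, every pilot product and every $A^ig$ has error below any prescribed inverse power of $N$. The proof of Lemma B.1 absorbs additive errors of size $N^{-10}$, so we may condition on the rounded pilot in Section B.3.

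Couple the exact and rounded rejection steps with the same uniform variables. While their decisions agree, both versions of $z_j$ combine the same $r$ probes with the same coefficient, so errors do not compound over $j$. All acceptance probabilities then differ by at most $N^{-12}$, and the final vectors $y_T$ by at most $N^{-10}$. A union bound over the decisions and the added noise $N^{-2}\xi_0$ show that the output laws differ by $O(N^{-8})$ in total variation. This completes the proof of Theorem 3.3. □

## C PROOF OF THE MINIMAX THEOREM

It suffices to prove the lower bound of Theorem 3.1 for block protocols and the upper bound for streaming algorithms.

Suppose the lower bound fails. Then along a sequence with $N\to\infty$, some protocols have defect at most $\delta$ and risk $o(\min\{1,\kappa^2+\Psi\})$. By (F4), $\kappa\to0$ and $\kappa^2=o(\Psi)$. Their risk is therefore $o(\min\{1,\Psi\})$. Theorem 3.2(a) forces their defect to tend to one, a contradiction.

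For the upper bound, a constant output has defect zero and risk at most one. This settles the case $\ell^{11k}\Psi>1$. Otherwise $(d/N)^k\le\Psi\le\ell^{-11k}$, so (3.2) holds. For large $N$, Theorem 3.3 then gives defect at most $C\ell^{-11}\le\delta$ and risk at most $C(d/N+\ell^{10}\Psi)$. □
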